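# Finite-State Mismatched Guesswork

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust one fixed model can be when strings from an unknown memoryless source are guessed, or one-to-one coded, in order of their likelihood under that model. On an alphabet of $k$ letters, we construct a hidden Markov model with $O(k\log^2(k/\epsilon))$ states whose asymptotic mismatch cost is at most $\epsilon$ for every memoryless source and every positive moment. A prefix-free code needs a model with $\Omega(\epsilon^{-(k-1)/2})$ states to reach the same average cost. The advantage of one-to-one codes, known to be one degree of freedom for memoryless models, is therefore exponential once the model has hidden states. We also bound how far it can go. For fixed $k\ge3$ and small $\epsilon$, every irreducible model needs $\Omega(\log(1/\epsilon))$ states. An irreducible reversible model needs $\Omega(\log^2(1/\epsilon))$ states, so our construction has optimal order in that class. An irreducible unifilar model needs polynomially many states.

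## I. Introduction

Let $X^n$ be drawn i.i.d. from a distribution $\mu$ on $k$ letters, and list all strings of length $n$ by decreasing likelihood under a model $\nu$. The position $G_\nu(X^n)$ of the true string is the mismatched guesswork. Its binary logarithm is, within one bit, the length of the one-to-one code designed for $\nu$. Guesswork goes back to Massey [1]. Arıkan [2] showed that in the matched case its moments grow at rates given by Rényi entropies.

Sundaresan [3] studied guessing when the source is uncertain. Beirami *et al.* [4] showed that two memoryless sources produce the same lists exactly when one is a positive tilt of the other. Salamatian, Liu, Beirami and Médard [5] determined the cost of a memoryless mismatched model. It is the divergence from $\mu$ to the tilted family of $\nu$, while a prefix-free code pays the divergence to $\nu$ itself. They concluded that one-to-one codes are more robust to mismatch. Later work treats one-shot mismatch [6] and mismatched noise-guessing decoders [7].

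At the other extreme, ordering by empirical entropy costs nothing asymptotically for any memoryless source [7]–[9]. That ordering uses letter counts, which take an unbounded number of values. Merhav [10] studied finite-state machines that generate random guesses. Such a machine samples from its model instead of sorting by it, so it does not benefit from invariance under tilting.

This paper measures how far the robustness found in [5] extends. We fix one hidden Markov model, independent of $\mu$ and $n$, and ask how many states it needs for its cost to be at most $\epsilon$ on all memoryless sources. The memoryless theory suggests that dropping the prefix condition should save one dimension in a covering of the simplex, which would still leave a power of $1/\epsilon$. The actual saving is much larger. For fixed $k\ge3$ and $\epsilon\to0$, we prove the following.

| Code | Class of models | States needed for cost $\epsilon$ |
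|---|---|---|
| prefix-free | all | $\Omega(\epsilon^{-(k-1)/2})$ |
| one-to-one | irreducible, unifilar | at least $\epsilon^{-1/10}$ |
| one-to-one | irreducible, reversible | $\Theta(\log^2(1/\epsilon))$ |
| one-to-one | irreducible | $\Omega(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon))$ |

The first row is a standard redundancy argument, included for comparison. To our knowledge the other rows are new, and no subpolynomial upper bound was known. The number of states measures the size of the model. We make no claim about the work needed to enumerate its list.

Several tools are borrowed. Root-exponential rational approximation originates with Newman [11]. Fawzi, Saunderson and Parrilo [12] turn quadrature rules for the logarithm into matrix inequalities. The pressure of a matrix product, and the joining of words by connectors, follow Feng and Lau [13]. Our adapted norm is a variant of Protasov's [14]. The link between the rank of a Loewner matrix and the degree of a rational function is classical [15]. Helton, Nie and Semko [16] show that most power functions have no *exact* description by a linear matrix inequality, whereas our converse needs a quantitative statement that also covers non-symmetric matrices.

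Section II defines the models and their tilts, and Section III gives the two baselines. Section IV contains the construction and the converse. Section V states the consequences for coding, and Section VI concludes.

## II. Background

### A. Notation

The alphabet is $\mathcal X=\{1,\dots,k\}$ and logarithms are natural. We write $H$, $H_\beta$ and $D$ for entropy, Rényi entropy and relative entropy. The type of $x^n$ is $\mathbf q_{x^n}$, and $\mathbf u$ is the uniform distribution on $\mathcal X$. A distribution is *positive* if it has full support. The spectral radius is $\operatorname{sr}(\cdot)$, and powers of vectors are entrywise. For matrices $A_1,\dots,A_k$, a word $x=x_1\cdots x_n$ and $z\in\mathbb R^k$, put
$$A_x=A_{x_1}\cdots A_{x_n},\qquad A(z)=\sum_a z_aA_a .$$

**Definition 1 (finite-state model).** An $S$-state model consists of nonnegative $S\times S$ matrices $A_1,\dots,A_k$ whose sum is stochastic, together with a stationary row vector $\theta$ of that sum. It assigns probabilities $\nu(x)=\theta A_x\mathbf 1$. The model is

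- *irreducible* if $\sum_aA_a$ is irreducible;
- *reversible* if $\theta_iA_a(i,j)=\theta_jA_a(j,i)$ for all $a,i,j$;
- *unifilar* if each row of each $A_a$ has at most one nonzero entry.

Letters are thus emitted on transitions. Models that emit from states are a special case, and Markov chains of any finite order are unifilar.

**Definition 2 (cost of mismatch).** Let $G_\nu(x^n)$ be the position of $x^n$ when $\mathcal X^n$ is sorted by decreasing $\nu$. As in [5], ties are broken lexicographically. For $X^n$ i.i.d. with law $\mu$, put
$$L(\nu\|\mu)=\limsup_{n\to\infty}\frac1n\mathbb E\log G_\nu(X^n),\qquad \mathcal C(\nu)=\sup_{\mu\text{ positive}}\{L(\nu\|\mu)-H(\mu)\}.$$

### B. Tilts of a finite-state model

The weight $w(x)=\mathbf 1^TA_x\mathbf 1$ satisfies
$$w(xy)\le w(x)w(y),\qquad \sum_aw(xa)=w(x),\qquad (\min_i\theta_i)\,w\le\nu\le w.$$
In this subsection $\nu$ is irreducible, so $\min_i\theta_i>0$. There is also a constant $c_0\in(0,1]$ such that each ordered pair of states $(i,j)$ has a *connector*: a possibly empty word $y$ of length less than $S$ with $A_y(i,j)\ge c_0$.

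Define
$$\lambda(\mu)=\lim_n\frac1n\mathbb E\log w(X^n),\qquad \lambda^*=\lim_n\frac1n\log\max_{x^n}w(x^n),\qquad \Psi(\alpha)=\lim_n\frac1n\log\sum_{x^n}w(x^n)^\alpha ,$$
where $\alpha\ge0$. By subadditivity, each limit is an infimum. Also $\frac1n\log w(X^n)\to\lambda(\mu)$ almost surely [17]. The divergence rate from $\mu$ to the tilt of order $\alpha$, which is proportional to $\nu(x^n)^\alpha$, is
$$\Delta(\mu,\alpha)=\Psi(\alpha)-\alpha\lambda(\mu)-H(\mu).$$

We first remove the models whose lists are decided by ties.

**Lemma 1 (non-degeneracy).** *If $\mathcal C(\nu)<\log k$, then every word has positive probability, and $\lambda(\mu)<\lambda^*$ for every positive $\mu$.*

*Proof.* Suppose that a word $x_0$ has probability zero, or that $\nu$ is uniform i.i.d. and $x_0$ is empty. For positive $\mu$, the source sequence almost surely has a prefix $ya$ where $y$ contains $x_0$ and $a\ne1$. Every string starting with $y1$ ties with $X^n$ and precedes it. Hence $L(\nu\|\mu)=\log k$ for all positive $\mu$, a contradiction.

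Let $\bar w(x)=w(x)e^{-|x|\lambda^*}$ and $C=S^2/c_0$. The largest entry $A_x(i,j)$ is at least $w(x)/S^2$. A connector $y$ from $j$ to $i$ then gives $A_{xy}(i,i)\ge w(x)/C$. Taking powers of $xy$ shows that $A_{xy}(i,i)\le e^{|xy|\lambda^*}\le e^{|x|\lambda^*}$. Thus $\bar w\le C$.

If $\bar w\ge1/(2C)$ on all words, then $\nu(x^n)=O(k^{-n})$. A stationary law that is absolutely continuous with respect to the uniform i.i.d. law equals it, and this case was excluded above.

So $\bar w(x_1)<1/(2C)$ for some word $x_1$. A string containing $j$ disjoint copies of $x_1$ has $\bar w\le C2^{-j}$. Under a positive $\mu$, the number of copies grows linearly, so $\lambda(\mu)<\lambda^*$. ∎

Under the hypothesis of Lemma 1, $w(x^n)\ge c_1^n$, where $c_1$ is the least positive matrix entry. Therefore $\Psi$ is finite and convex, $\Psi(0)=\log k$, and
$$\Psi(\alpha)\ge\max\{\log k+\alpha\log c_1,\ \alpha\lambda^*\}.\tag{1}$$

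**Lemma 2 (the cost is at least that of the best tilt).** *If $\mathcal C(\nu)<\log k$ and $\mu$ is positive, then*
$$L(\nu\|\mu)-H(\mu)\ge\inf_{\alpha\ge0}\Delta(\mu,\alpha).$$

*Proof.* The function $\chi(c)=\inf_{\alpha\ge0}\{\Psi(\alpha)-\alpha c\}$ is concave and finite for $c<\lambda^*$, hence continuous there. Fix $c\in(\lambda(\mu),\lambda^*)$ and a block length $m$.

Let $Q_\alpha\propto w^\alpha$ on $\mathcal X^m$, and take the least $\alpha\ge0$ with $\mathbb E_{Q_\alpha}\log w\ge mc$. It exists because $\max_{x^m} w\ge e^{m\lambda^*}$. Either $\alpha=0$ or equality holds. In both cases
$$H(Q_\alpha)=\log\sum_{x^m}w(x^m)^\alpha-\alpha mc\ge m\chi(c).$$
By the law of large numbers, for large $r$ at least $e^{r(m\chi(c)-1)}$ sequences of $r$ blocks have $\sum\log w\ge r(mc-1)$.

Take $r=\lfloor n/(m+S)\rfloor$. In each such sequence, select the largest matrix entry of each block and join consecutive blocks by connectors. This loses at most a factor $S^2/c_0$ per block. Then pad to length $n$, choosing each added letter so that $w$ falls by at most a factor $k$. The map from sequences to strings is at most $S^r$-to-one.

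We obtain $e^{n(\chi(c)-O(1/m))}$ strings of weight at least $e^{n(c-O(1/m))}$. For large $m$, they almost surely all precede $X^n$ once $n$ is large. Apply Fatou's lemma, then let $m\to\infty$ and $c\downarrow\lambda(\mu)$. ∎

**Lemma 3 (adapted norm).** *Assume that all words have positive probability, and let $\alpha,\epsilon>0$. Put*
$$\hat A_a=e^{-(\Psi(\alpha)+\epsilon)/\alpha}A_a,\qquad \|v\|=\Big(\sum_{x}\big\|\hat A_x|v|\big\|_1^\alpha\Big)^{1/\alpha},$$
*where the sum runs over all finite words, including the empty one. Then $\|\cdot\|$ is finite, homogeneous and monotone in $|v|$, and*
$$\sum_a\|\hat A_av\|^\alpha\le\|v\|^\alpha.\tag{2}$$
*If $\alpha>1$ and $p=\alpha/(\alpha-1)$, it is a norm, and the associated operator norm satisfies*
$$\|\hat A(z)\|\le\|z\|_p.\tag{3}$$
*Finally, for positive $\mu$ and $z$,*
$$\log\operatorname{sr}A(z)\ge\lambda(\mu)+H(\mu)+\sum_a\mu(a)\log z_a.\tag{4}$$

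*Proof.* The series converges by the definition of $\Psi$. Since $|\hat A_av|\le\hat A_a|v|$, the left side of (2) is at most the part of the series over nonempty words. Minkowski's inequality gives the triangle inequality, and Hölder's inequality with (2) gives (3). For (4), apply Jensen's inequality under $\mu^{\otimes n}$ to the logarithm of $\mathbf 1^TA(z)^n\mathbf 1=\sum_{x^n}w(x^n)\prod_tz_{x_t}$. ∎

## III. Memoryless Models and Prefix-Free Codes

For a memoryless model, [5, Theorem 3] gives the cost exactly under its genericity and positive-projection assumptions. In our notation the cost is $\min_{\alpha>0}\Delta(\mu,\alpha)$, so it vanishes along one curve of sources. A prefix-free code is restricted to $\alpha=1$. The following bound shows how slowly hidden states can help such a code.

**Theorem 1 (prefix-free baseline).** *For each $k\ge2$ there is $c_k>0$ such that every $S$-state model satisfies*
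$$\sup_\mu\ \liminf_{n\to\infty}\frac1nD(\mu^{\otimes n}\|\nu)\ge c_kS^{-2/(k-1)}.$$

*Proof.* We use the minimax redundancy bound [18]: there is $C_k\ge0$ such that
$$\sup_\mu D(\mu^{\otimes m}\|Q)\ge\tfrac{k-1}2\log m-C_k$$
for every $m$ and every distribution $Q$ on $\mathcal X^m$. Take $Q=w/S$. Since $\nu\le w$ and $w$ is submultiplicative, the divergence rate is at least $\frac1m[D(\mu^{\otimes m}\|Q)-\log S]$. Choose $m=\lceil(Se^{C_k+1})^{2/(k-1)}\rceil$. ∎

A tilt of a memoryless model is again memoryless. A tilt of an $S$-state model need not be an $S$-state model, so Theorem 1 does not apply to it. The construction below exploits this difference.

## IV. Mismatched Guesswork with Hidden States

**Theorem 2 (a small model that is nearly universal).** *Let $k\ge2$ and $0<\epsilon\le1/2$. There are an irreducible reversible model $\nu$ with $O(k\log^2(k/\epsilon))$ states and a constant $K=K(k,\epsilon)$ such that, for every $n$ and every $x^n$,*
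$$\log G_\nu(x^n)\le n\big(H(\mathbf q_{x^n})+\epsilon\big)+K.\tag{5}$$
*This holds for any tie-breaking rule. The model can also be chosen to satisfy $|\log\nu(x^n)+n\log k|\le\epsilon n$ for all $x^n$.*

**Theorem 3 (converse).** *There is an absolute constant $c>0$, and for each $k\ge3$ an $\epsilon_0(k)>0$, with the following property. Let $0<\epsilon\le\epsilon_0(k)$, and let $\nu$ be an irreducible $S$-state model with $\mathcal C(\nu)\le\epsilon$. Then:*

*(a) $S\ge c\log(1/\epsilon)$;*

*(b) if $\nu$ is reversible, $S\ge c\log^2(1/\epsilon)$;*

*(c) if $\nu$ is unifilar, $S\ge\epsilon^{-1/10}$.*

The model in Theorem 2 is almost uniform. Its small deviation from uniformity is governed by the top eigenvalue of a matrix that is linear in the type, and we make this eigenvalue approximate the negative entropy. Sorting is unaffected by how small the deviation is.

The converse shows that any good model contains such an eigenvalue approximation. Near a face of the simplex, the approximation forces a matrix of rank at most $S$ to have many independent rows.

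### A. The construction

**Lemma 4 (entropy as an eigenvalue).** *Let $0<\xi\le1/2$. There are symmetric matrices $M_1,\dots,M_k$ of size $O(k\log^2(k/\xi))$ and a constant $R_0$ such that the largest eigenvalue $\Lambda(q)$ of $M(q)$ satisfies*
$$|\Lambda(q)-R_0+H(q)|\le2\xi\quad\text{for every distribution }q.\tag{6}$$
*The matrices share the same off-diagonal part, which is nonnegative and irreducible.*

*Proof.* For $x\in[0,1]$ and $t=e^\tau$, let
$$g_x(\tau)=\frac{x(x-1)t}{(1+t)(x+t)}=\frac{xt}{1+t}-t+\frac{t^2}{x+t}.$$
Then $\int_{\mathbb R}g_x=x\log x$, and $|g_x(\tau)|\le e^{-|\tau|}$ for real $\tau$.

We use the trapezoidal rule [19, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}\tau|<a$, tends to zero uniformly there as $|\tau|\to\infty$, and has $L^1$ norm at most $1$ on each horizontal line. Then the rule with step $b$ has error at most $2/(e^{2\pi a/b}-1)$.

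This applies to $g_x$ with $a=\pi/2$. Indeed, $|y+t|\ge(y+|t|)/\sqrt2$ when $y\ge0$ and $\operatorname{Re}t\ge0$, so the $L^1$ norms are at most $2|x\log x|<1$.

Take $J=\lceil\pi^{-2}\log^2(5k/\xi)\rceil$, $b=\pi/\sqrt J$ and $t_j=e^{jb}$. Discarding the terms with $|j|>J$ costs at most $2e^{-Jb}$, so
$$\Big|x\log x-b\sum_{|j|\le J}g_x(jb)\Big|\le5e^{-\pi\sqrt J}\le\xi/k.$$
Sum this over $x=q(1),\dots,q(k)$. The terms that are affine in $x$ add up to a constant. Hence, for some $R_0$,
$$R(q):=\sum_{a}\sum_{|j|\le J}\frac{b\,t_j^2}{q(a)+t_j}\quad\text{satisfies}\quad|R(q)-R_0+H(q)|\le\xi.$$

Index the states by a center $0$ and leaves $(a,j)$, for a total of $1+k(2J+1)$. For $\beta>0$, let the nonzero entries of $M(q)$ be
$$M(q)_{0,(a,j)}=M(q)_{(a,j),0}=\sqrt{\beta b}\,t_j,\qquad M(q)_{(a,j),(a,j)}=-\beta\,(q(a)+t_j).$$
This is affine in $q$, so it equals $\sum_aq(a)M_a$, where $M_a$ is its value at the point mass on $a$.

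The top eigenvalue is positive. Eliminating the leaves from the eigenvalue equation gives
$$\Lambda(q)=\sum_{a,j}\frac{b\,t_j^2}{q(a)+t_j+\Lambda(q)/\beta}.$$
Thus $\Lambda\le R$, and $\Lambda\to R$ uniformly on the simplex as $\beta\to\infty$. A large enough $\beta$ gives (6). ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\xi=\epsilon/8$, and let $B=\max_a\|M_a\|_2$. Choose $m$ with $k\log(m+1)\le m\xi$. Then choose $\eta>0$ with $\eta mB\le1/2$ and $2\eta mB^2\le\xi$. The matrices $W_a=I+\eta M_a$ are symmetric and nonnegative.

*The model.* Let $v$ be the positive unit eigenvector of $M(\mathbf u)$. Put $V=\operatorname{diag}(v)$, $\varrho=k(1+\eta\Lambda(\mathbf u))$, and
$$A_a=\varrho^{-1}V^{-1}W_aV,\qquad\theta_i=v_i^2.$$
This is an irreducible reversible model, and
$$\nu(x^n)=\varrho^{-n}F(x^n),\qquad F(x^n)=v^TW_{x^n}v.$$
The vector $v$ does not depend on $\eta$, so $A_a\mathbf 1\to\mathbf 1/k$ as $\eta\to0$. Decreasing $\eta$ if necessary gives the last assertion of the theorem.

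*An upper bound on the partition sum.* For a block $y\in\mathcal X^m$,
$$\|W_y-I-\eta mM(\mathbf q_y)\|_2\le e^{\eta mB}-1-\eta mB\le(\eta mB)^2.$$
The matrix $I+\eta mM(\mathbf q_y)$ is positive definite, so its norm is $1+\eta m\Lambda(\mathbf q_y)$. By (6),
$$\|W_y\|_2^{1/\eta}\le e^{m(R_0-H(\mathbf q_y)+3\xi)}.$$
The method of types gives $\sum_ye^{-mH(\mathbf q_y)}\le(m+1)^k\le e^{m\xi}$. Splitting strings into blocks and a bounded remainder, we get
$$\sum_{x^n}F(x^n)^{1/\eta}\le K_1e^{n(R_0+4\xi)},\tag{7}$$
with $K_1$ independent of $n$.

*A lower bound for each string.* Fix $x^n$ and let $q$ be its type. Let $\psi$ be the positive unit eigenvector of $W=I+\eta M(q)$. Let $(Z_t)$ be the stationary Markov chain with marginal $\psi_i^2$ and transition probabilities $W(i,j)\psi_j/[(1+\eta\Lambda(q))\psi_i]$. Expanding over paths,
$$\psi^TW_{x^n}\psi=(1+\eta\Lambda(q))^n\,\mathbb E\prod_{t=1}^n\frac{W_{x_t}(Z_{t-1},Z_t)}{W(Z_{t-1},Z_t)}.$$
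The ratios equal $1$ off the diagonal. On the diagonal, the bounds $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$ give
$$\sum_aq(a)\log\frac{W_a(i,i)}{W(i,i)}\ge-\eta^2B^2.$$
Jensen's inequality and stationarity now yield
$$\log\psi^TW_{x^n}\psi\ge n\big(\eta\Lambda(q)-2\eta^2B^2\big).$$
Since $v\ge(\min_iv_i)\psi$ entrywise, (6) implies
$$F(x^n)^{1/\eta}\ge(\min_iv_i)^{2/\eta}\,e^{n(R_0-H(q)-3\xi)}.\tag{8}$$

Every string listed no later than $x^n$ has $F$ at least $F(x^n)$. Therefore $G_\nu(x^n)$ is at most the right side of (7) divided by that of (8). Since $7\xi<\epsilon$, this proves (5). ∎

### B. From a good model to a matrix pencil

For the rest of Section IV, $k\ge3$ and $\nu$ is irreducible with $\mathcal C(\nu)\le\epsilon$. We take $\epsilon$ sufficiently small in terms of $k$. Implied constants in this subsection depend only on $k$.

Let $\mathcal I=[0.45,0.65]$, and define the decreasing function
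$$\phi(h)=\inf_{\alpha>0}\frac{\Psi(\alpha)-h}{\alpha}.$$
Let $\mu$ be positive with $H(\mu)+2\epsilon<\log k$. Lemma 2 supplies $\alpha\ge0$ with $\Delta(\mu,\alpha)\le2\epsilon$, and $\alpha\neq0$ because $\Psi(0)=\log k$. Hence
$$\lambda(\mu)\ge\phi(H(\mu)+2\epsilon).\tag{9}$$

By (9) and Lemma 1, $\phi(h)<\lambda^*$ on $\mathcal I$. Together with (1), this shows that the infimum is attained at some $\alpha_h\in(0,\infty)$. Consequently
$$\phi(h')\le\phi(h)+\frac{h-h'}{\alpha_h}\qquad(h,h'\in\mathcal I).\tag{10}$$
Adding (10) to its version with $h$ and $h'$ exchanged shows that $\alpha_h$ is nonincreasing in $h$.

Now let $\mu$ be positive with $h'=H(\mu)+2\epsilon\in\mathcal I$. Using $\Psi(\alpha_h)=\alpha_h\phi(h)+h$, (9) and (10), we obtain
$$\Delta(\mu,\alpha_h)\le2\epsilon+|h'-h|\,\Big|\frac{\alpha_h}{\alpha_{h'}}-1\Big|.\tag{11}$$

**Lemma 5 (small tilts and unifilar models).** *If $\alpha_h\le3$ for some $h\in\mathcal I$, or if $\nu$ is unifilar, then $S\ge\epsilon^{-1/10}$.*

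*Proof.* Take such an $h$, or any $h\in\mathcal I$ in the unifilar case. Apply Lemma 3 with $\alpha=\alpha_h$, and rescale the states by
$$\tilde A_x(i,j)=\|e_i\|\,\hat A_x(i,j)/\|e_j\|.$$
Monotonicity gives $\tilde A_x(i,j)\le\|\hat A_xe_j\|/\|e_j\|$. Iterating (2) then gives
$$\sum_{x\in\mathcal X^m}\max_{i,j}\tilde A_x(i,j)^\alpha\le S.$$
Let $r(x)$ be the largest row sum of $\tilde A_x$. It is at most $S$ times the largest entry, and it equals the largest entry in the unifilar case. In both cases of the lemma, $Q=S^{-4}r^\alpha$ has total mass at most $1$ on $\mathcal X^m$.

Take $m=\lfloor1/\epsilon\rfloor$. Since $r$ is submultiplicative, (11) shows that every positive $\mu$ of entropy $h-2\epsilon$ satisfies
$$D(\mu^{\otimes m}\|Q)\le4\log S+m(\Delta(\mu,\alpha)+\epsilon)\le4\log S+3.\tag{12}$$

Because $k\ge3$, such a $\mu$ exists with any prescribed value $\mu(1)\in[0.01,0.1]$. Choose at least $0.03\sqrt m$ of these sources, with values of $\mu(1)$ spaced by $3/\sqrt m$. For each, consider the event that the frequency of letter $1$ is within $1/\sqrt m$ of $\mu(1)$. By Chebyshev's inequality it has probability at least $0.9$ under that source.

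These events are disjoint, so one of them has $Q$-mass $O(m^{-1/2})$. By the log-sum inequality, its source has $D(\mu^{\otimes m}\|Q)\ge0.45\log m-O(1)$. Comparison with (12) finishes the proof. ∎

We may now assume that $S\le\log^2(1/\epsilon)$, since otherwise parts (a) and (b) of Theorem 3 hold. By Lemma 5, $\alpha_h>3$ throughout $\mathcal I$.

We have no upper bound on $\alpha_h$. The next lemma nevertheless finds one tilt that serves a whole range of entropies.

**Lemma 6 (a common tilt).** *There is $h^*\in\mathcal I$ such that $\Delta(\mu,\alpha_{h^*})=O(S^4\epsilon)$ for all positive $\mu$ with $|H(\mu)+2\epsilon-h^*|\le\sqrt\epsilon$.*

*Proof.* Divide $\mathcal I$ into $4S^2+3$ intervals of equal length $d$, with endpoints $h_0<h_1<\cdots$. Write $\alpha_j=\alpha_{h_j}$, and let $\Gamma=e^{CS^2}$ for a large constant $C=C(k)$. We claim that $\alpha_j<\Gamma\alpha_{j+1}$ for some $j$. Suppose not. Then every $\alpha_j$ except possibly the last is at least $\Gamma$.

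Let $\mu_t=(1-t)e_1+t\mathbf u$ for $t\in[0,1]$. For $r=0,\dots,S^2$, the set
$$T_r=\{t:\ h_{4r+1}\le H(\mu_t)\le h_{4r+2}\}$$
is an interval of length $\Omega(d)$. Fix $t\in T_r$.

For $p=\alpha/(\alpha-1)$ and $\alpha>3$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\log\|\mu_t\|_p\le-\big(H(\mu_t)-O(1/\alpha)\big)/\alpha.$$
Apply (3) with $\alpha=\alpha_{4r}$. Since $\epsilon+O(1/\Gamma)\le d/2$, we get
$$\log\operatorname{sr}A(\mu_t)\le\phi(h_{4r})-\frac d{2\alpha_{4r}}\le\phi(h_0)-\frac d{2\alpha_{4r}}.$$
In the other direction, (4), (9) and (10) give
$$\log\operatorname{sr}A(\mu_t)\ge\lambda(\mu_t)\ge\phi(h_{4r+3})\ge\phi(h_0)-\frac1{\alpha_{4r+3}}.$$
Thus $y(t)=1-e^{-\phi(h_0)}\operatorname{sr}A(\mu_t)$ lies in $[d/(4\alpha_{4r}),\,1/\alpha_{4r+3}]$. It follows that
$$y(t')/y(t)\ge d\,\Gamma/4\qquad(t\in T_r,\ t'\in T_{r'},\ r<r').\tag{13}$$

The number $y(t)$ is a root of
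$$\det\big((1-y)I-e^{-\phi(h_0)}A(\mu_t)\big)=\sum_{i=0}^SP_i(t)y^i,$$
where $\deg P_i\le S$ and $P_S=\pm1$. The nonzero polynomials $P_i$ have at most $S^2$ complex roots in total. Choose $t_r\in T_r$ at distance $\Omega(S^{-4})$ from all of them. Factoring each nonzero $P_i$ shows that
$$|P_i(t_r)/P_i(t_{r'})|\le E:=(O(S^4))^S\quad\text{for all }r,r'.$$

At $(t_r,y(t_r))$ the sum vanishes, so its two largest terms differ in modulus by at most a factor $S$. There are at most $S^2$ pairs of indices, so some $r<r'$ have the same pair $i<i'$ of largest terms. Then
$$\big(y(t_{r'})/y(t_r)\big)^{i'-i}\le S^2E^2,$$
which contradicts (13) for large $C$. This proves the claim.

Hence $\log\alpha_h$ varies by $O(S^2)$ on an interval of length $d=\Omega(S^{-2})$. On some subinterval of length $2\sqrt\epsilon$, it varies by $O(S^4\sqrt\epsilon)$. Let $h^*$ be the midpoint of this subinterval and apply (11). ∎

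**Lemma 7 (reduction to a pencil).** *Let $\delta=\epsilon^{1/6}$. There are $\gamma\in(0,1/2)$, real $S\times S$ matrices $N_0,N_1$, and a norm on $\mathbb R^S$ with the following property. Put $f(s)=s^{-\gamma}/\gamma$. For $1\le s\le1/\delta$, the matrix $N(s)=N_0+sN_1$ has a real eigenvalue $\ell(s)$, and*
$$|\ell(s)-f(s)|\le\delta,\qquad\|e^{tN(s)}\|\le e^{t(f(s)+\delta)}\quad(t\ge0).\tag{14}$$
*If $\nu$ is reversible, then $N_0,N_1$ can be taken symmetric, with $\ell(s)$ the largest eigenvalue.*

*Proof.* Use Lemma 3 with $\alpha=\alpha_{h^*}$. Put $\gamma=1/(\alpha-1)$, so that $p=1+\gamma=\alpha\gamma$.

Let $\mu'$ be a distribution on $\{1,2\}$ of entropy $h^*-2\epsilon$, and let $\mu''$ be uniform on $\{3,\dots,k\}$. Set
$$\sigma=\epsilon^{3/5},\qquad\tau=\sigma s^{-p},\qquad\mu=\frac{\mu'+\tau\mu''}{1+\tau}.$$
Then $\mu$ is positive, and $|H(\mu)-H(\mu')|=O(\sigma\log(1/\sigma))\le\sqrt\epsilon$. So Lemma 6 applies to $\mu$.

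Since $\mu'$ and $\mu''$ have disjoint supports,
$$B(s):=\hat A\big((\mu')^{1/p}\big)+\frac{\sigma^{1/p}}s\hat A\big((\mu'')^{1/p}\big)=(1+\tau)^{1/p}\hat A(\mu^{1/p}).$$
Inequalities (3) and (4), with $z=\mu^{1/p}$, give
$$e^{-(\Delta(\mu,\alpha)+\epsilon)/\alpha}\le\operatorname{sr}\hat A(\mu^{1/p})\le\|\hat A(\mu^{1/p})\|\le1.$$
Also $(1+\tau)^{1/p}=1+\tau/p+O(\tau^2/\alpha)$, because $1-1/p=1/\alpha$. Hence both $\operatorname{sr}B(s)$ and $\|B(s)\|$ equal
$$1+\frac\tau p+O\Big(\frac{\sigma^2+S^4\epsilon}\alpha\Big).$$

Define $N(s)=\frac{\alpha s}\sigma(B(s)-I)$, which is affine in $s$. By Perron–Frobenius it has the eigenvalue $\ell(s)=\frac{\alpha s}\sigma(\operatorname{sr}B(s)-1)$. Moreover
$$\|e^{tN(s)}\|\le\exp\big(t\tfrac{\alpha s}\sigma(\|B(s)\|-1)\big).$$
The main term in both expressions is $\alpha s\tau/(\sigma p)=f(s)$. The error is
$$O\big(s(\sigma+S^4\epsilon/\sigma)\big)=O(S^4\epsilon^{7/30})\le\delta,$$
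uniformly in $\alpha$. This proves (14).

If $\nu$ is reversible, conjugation by $\operatorname{diag}(\sqrt{\theta_i})$ makes every $A_a$ symmetric. We transport the norm by the same change of basis. ∎

### C. The rank argument

The divided differences of $f$ satisfy
$$-(ss')^{(1+\gamma)/2}\,\frac{f(s)-f(s')}{s-s'}=\kappa\Big(\log\frac s{s'}\Big),\qquad\kappa(t)=\frac{\sinh(\gamma t/2)}{\gamma\sinh(t/2)},\tag{15}$$
with $\kappa(0)=1$ corresponding to $s=s'$. For fixed $t\neq0$, $\kappa(t)$ increases with $\gamma$. Comparing with $\gamma=1/2$ and $\gamma\to0$ gives
$$0<\kappa(t)\le2e^{-|t|/4},\qquad\kappa(t)\ge0.95\ \text{ for }|t|\le1.\tag{16}$$
We also use the Fourier integral [20, §3.981]
$$\kappa(t)=\int_{\mathbb R}\frac{\sin\pi\gamma}{\gamma\,(\cosh2\pi\omega+\cos\pi\gamma)}\,e^{i\omega t}\,d\omega.\tag{17}$$
For $0<\gamma<1/2$, the density in (17) is at least $e^{-2\pi|\omega|}$.

*Proof of Theorem 3.* Put $n=S+1$. In cases (a) and (b), we use Lemma 7 to build an $n\times n$ matrix of rank at most $S$. We then show that it is nonsingular if $\delta$ is too small. All constants in this proof are absolute.

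*Case (a).* Suppose that $\delta\le e^{-CS}$ for a large constant $C$. Then the windows $[e^{16i},e^{16i+1}]$, $1\le i\le n$, lie in $[1,1/\delta]$. Let $v(s)$ be a real eigenvector for $\ell(s)$ with $\|v(s)\|=1$.

Place $11^S+1$ equally spaced points in window $i$, including its endpoints. By volume, the unit ball contains at most $11^S$ vectors with pairwise distances greater than $1/5$. So two of the points, $s_i$ and $s_i'$, satisfy
$$|s_i-s_i'|\ge11^{-S},\qquad\|v(s_i)-v(s_i')\|\le1/5.$$

We next construct approximate left eigenvectors of bounded norm. Let $Y_i=N(s_i)-\ell(s_i)I$. By (14), $\|e^{tY_i}\|\le e^{2\delta t}$. Hence the operator
$$R_i=4\delta\int_0^\infty e^{-4\delta t}e^{tY_i}\,dt$$
satisfies $\|R_i\|\le2$, $R_iv(s_i)=v(s_i)$ and $R_iY_i=4\delta(R_i-I)$.

Compose $R_i$ with a norm-one functional that equals $1$ at $v(s_i)$. The resulting row vector $u_i$ satisfies, in the dual norm,
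$$\|u_i\|\le2,\qquad u_iv(s_i)=1,\qquad\|u_iY_i\|\le12\delta.$$
Write $v_j=v(s_j')$. Then $|u_iv_j|\le2$ and $u_iv_i\ge3/5$. Furthermore,
$$(s_i-s_j')\,u_iN_1v_j=u_iY_iv_j+\big(\ell(s_i)-\ell(s_j')\big)u_iv_j=\big(f(s_i)-f(s_j')\big)u_iv_j+O(\delta).$$

The matrix $Z_{ij}=-(s_is_j')^{(1+\gamma)/2}u_iN_1v_j$ has rank at most $S$. By (15),
$$Z_{ij}=\kappa\big(\log(s_i/s_j')\big)\,u_iv_j+O(\delta e^{O(S)}).$$
By (16), the main term on the diagonal is at least $0.57$. In each row, the off-diagonal main terms have total modulus at most
$$8\sum_{l\ge1}e^{1/4-4l}<0.2.$$
For large $C$, the matrix $Z$ is therefore strictly diagonally dominant and has rank $S+1$, a contradiction. Hence $\epsilon^{1/6}>e^{-CS}$, which proves (a).

*Case (b).* Suppose that $\delta\le e^{-C\sqrt n}$ for a large constant $C$. Let $b=n^{-1/2}$ and $s_i=e^{ib}$ for $1\le i\le n$. Then $s_i\pm\sqrt\delta\in[1,1/\delta]$.

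Let $v_i$ be a Euclidean unit eigenvector of $N(s_i)$ for $\ell(s_i)$, and let $U_{ij}=v_i^Tv_j$. For $i\ne j$, symmetry gives
$$(s_i-s_j)\,v_i^TN_1v_j=\big(\ell(s_i)-\ell(s_j)\big)U_{ij},\qquad|s_i-s_j|\ge b.$$
For the diagonal, the Rayleigh principle gives
$$\ell(s)\ge\ell(s_i)+(s-s_i)\,v_i^TN_1v_i.$$
Take $s=s_i\pm\sqrt\delta$ and use $|f''|\le3/2$ on $[1,\infty)$. This yields $v_i^TN_1v_i=f'(s_i)+O(\sqrt\delta)$.

The matrix $Z_{ij}=-(s_is_j)^{(1+\gamma)/2}v_i^TN_1v_j$ has rank at most $S$. By (15),
$$Z=T\circ U+E,\qquad T_{ij}=\kappa((i-j)b),\qquad\|E\|_2\le\sqrt\delta\,e^{O(\sqrt n)},$$
where $\circ$ is the entrywise product.

For real $a_1,\dots,a_n$, restrict the integral (17) to $|\omega|\le\pi/b$ and apply Parseval's identity:
$$\sum_{j,l}a_jT_{jl}a_l\ge e^{-2\pi^2/b}\int_{-\pi/b}^{\pi/b}\Big|\sum_ja_je^{i\omega jb}\Big|^2d\omega\ge e^{-2\pi^2\sqrt n}\sum_ja_j^2.$$
The matrix $U$ is positive semidefinite with unit diagonal. The Schur product theorem, applied to $T-e^{-2\pi^2\sqrt n}I$ and $U$, gives
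$$T\circ U\succeq e^{-2\pi^2\sqrt n}I.$$
For large $C$, this lower bound exceeds $\|E\|_2$. So $Z$ is nonsingular, a contradiction. Hence $\epsilon^{1/6}>e^{-C\sqrt{S+1}}$, which proves (b).

*Case (c).* This is Lemma 5. ∎

## V. Applications to One-to-One Coding

The one-to-one code designed for $\nu$ gives the $j$-th string of the list a codeword of $\lfloor\log_2j\rfloor$ bits. Its average rate, in nats, is therefore $L(\nu\|\mu)$. Because (5) holds for each string, one model controls the mean length, all positive guessing moments and the overflow probability together.

**Corollary 1 (simultaneous near-optimality).** *Let $\nu$ be the model of Theorem 2. For every memoryless source $\mu$, every $\rho>0$ and every rate $R<\log k$,*
$$L(\nu\|\mu)\le H(\mu)+\epsilon,$$
$$\limsup_{n\to\infty}\frac1{n\rho}\log\mathbb E\,G_\nu(X^n)^\rho\le H_{1/(1+\rho)}(\mu)+\epsilon,$$
$$\liminf_{n\to\infty}-\frac1n\log\mathbb P\big(\log G_\nu(X^n)>nR\big)\ge\min_{q:\,H(q)\ge R-\epsilon}D(q\|\mu).$$
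*The prefix-free code with lengths $\lceil-\log_2\nu(x^n)\rceil$ has rate at least $\log k-\epsilon$ nats on every source.*

*Proof.* The first bound follows from (5) and the concavity of $H$. For the next two, sum (5) over the polynomially many types, using $\mathbb P(\mathbf q_{X^n}=q)\le e^{-nD(q\|\mu)}$. The moment bound also uses the identity
$$\max_q\{H(q)-D(q\|\mu)/\rho\}=H_{1/(1+\rho)}(\mu).$$
The last statement is the near-uniformity in Theorem 2. ∎

With $\epsilon$ removed, the three right-hand sides are the optimal values for a known source [2], [5]. The same model is thus nearly optimal for one-to-one coding and compresses almost nothing when used for prefix-free coding.

**Corollary 2 (cost as a function of model size).** *Fix $k\ge3$ and let $S\to\infty$. The infimum of $\mathcal C(\nu)$ over irreducible reversible models with at most $S$ states is $e^{-\Theta(\sqrt S)}$. Over all irreducible models with at most $S$ states, it lies between $e^{-O(S)}$ and $e^{-\Omega(\sqrt S)}$. The worst-case prefix-free redundancy of any such model is $\Omega(S^{-2/(k-1)})$.*

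*Proof.* Solve the bounds of Theorem 3 and Corollary 1 for $\epsilon$, using the state count in Theorem 2. The last statement is Theorem 1. ∎

In particular, when $k\ge3$, no irreducible finite-state model has zero cost on all memoryless sources.

## VI. Conclusion

Invariance of a list under tilting saves one degree of freedom for memoryless models. With hidden states, it reduces the required model size from a power of $1/\epsilon$ to $O(\log^2(1/\epsilon))$. For every fixed alphabet of at least three letters, this order is optimal among irreducible reversible models.

Three questions remain open. Without reversibility, our bounds leave a gap between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$. Our converse does not cover reducible hidden chains. We also have no lower bound that matches the factor $k$ in the construction.
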